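\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\arc}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title[Converses to Strassen's Theorem]{Closed Orders, Convex Cones, and Converses to Strassen's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 28A35, 03E15, 46A40}
\keywords{convex cones, couplings, eventual domination, James space, Strassen's theorem}

\begin{document}

\begin{abstract}
Strassen's theorem turns stochastic domination into an ordered coupling when the underlying preorder is closed. Jaffe and Raban showed that it fails for some non-closed preorders, among them eventual domination. We ask whether closedness is necessary, and we prove that it is in two senses. First, the theorem holds for the product of a Borel preorder with $[0,1]$ if and only if the preorder is closed on compact sets of nearly full measure. Second, it holds for a directed preorder given by a Borel convex cone in a Polish vector space if and only if the cone is closed.

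Neither the factor $[0,1]$ nor directedness can be dropped, even for partial orders. Using the James space, we construct a dense, non-closed cone whose partial order implies eventual domination and satisfies Strassen's theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $R$ be a Borel preorder, that is, a reflexive and transitive Borel relation, on a Polish space $S$. Write $R^*$ for the family of Borel sets $A$ such that $x\in A$ and $(x,y)\in R$ imply $y\in A$. Given Borel probability measures $\mu,\nu$ on $S$, with set of couplings $\Pi(\mu,\nu)$, there are two ways to say that $\nu$ dominates $\mu$:
\begin{itemize}
\item[(i)] Every $A\in R^*$ satisfies $\mu(A)\le\nu(A)$. We abbreviate this to $\mu\le_R\nu$.
\item[(ii)] Some $\pi\in\Pi(\mu,\nu)$ is \emph{monotone}, meaning that it is carried by $R$.
\end{itemize}
Clearly (ii) implies (i). We say that $R$ has the \emph{Strassen property} if (i) implies (ii) for all $\mu,\nu$.

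Closed preorders have this property \cite{Strassen,KKO,Lindvall}. So do many equivalence relations, including eventual equality of sequences \cite{Goldstein,Jaffe,PR}. Jaffe and Raban \cite{JR} studied $F_\sigma$ preorders, with a view to \emph{eventual domination}, which relates sequences $x,y$ when $x_n\le y_n$ for all large $n$. They proved that (i) yields couplings with $\pi(R)$ arbitrarily close to $1$. They also gave examples without a monotone coupling, one of them for eventual domination of real sequences. The approximate statement holds for every Borel preorder by Kellerer's duality \cite{Kellerer}, and the Strassen property is equivalent to the attainment of $\inf_\pi(1-\pi(R))$ for all marginals (Remark~\ref{rem:attain}).

\subsection{Problem Statement}

These results leave a gap between sufficient conditions and individual counterexamples. Is the failure for eventual domination a peculiarity of that order, or is closedness \emph{necessary} in Strassen's theorem?

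Taken literally it is not, for two reasons. The first is that the Strassen property is measure-theoretic. We therefore call $R$ \emph{Lusin closed} if, for every Borel probability measure $\rho$ and every $\eps>0$, there is a compact set $K$ with $\rho(K)>1-\eps$ such that $R\cap(K\times K)$ is closed. For a fixed $\rho$, this is essentially the $\omega$-closedness of \cite{EKS}. The second reason is that eventual equality has the Strassen property without being even Lusin closed.

However, orders are seldom used in isolation, and many of them have linear structure. This suggests two precise versions of the question:
\begin{itemize}
\item Which preorders have the Strassen property when a real observable is compared at the same time, or when they are imposed at every step of a process?
\item Which convex cones define preorders with the Strassen property?
\end{itemize}

\subsection{Main Results}

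Products of preorders are ordered coordinatewise, $[0,1]$ carries its usual order, and $\N=\{1,2,\dots\}$. Our first result answers the first question.

\begin{theorem}\label{thm:general}
For a Borel preorder $R$ on a Polish space $S$, the following are equivalent:
\begin{itemize}
\item[(a)] The product preorder on $S\times[0,1]$ has the Strassen property.
\item[(b)] $R$ is Lusin closed.
\item[(c)] For every Borel probability measure $\rho$ on $S$ there are $A_1,A_2,\ldots\in R^*$ and a Borel set $S_0$ with $\rho(S_0)=1$ such that, for $x,y\in S_0$,
\[
(x,y)\in R\iff \ind_{A_n}(x)\le\ind_{A_n}(y)\text{ for all }n.
\]
\end{itemize}
If $R$ is not symmetric, they are also equivalent to:
\begin{itemize}
\item[(d)] Pointwise domination on $S^\N$ has the Strassen property.
\end{itemize}
\end{theorem}

For cones, neither an extra factor nor exceptional sets are needed. A \emph{convex cone} is a subset $C$ of a real vector space $E$ which contains $0$ and is stable under sums and positive multiples. It defines the preorder $R_C=\{(x,y):y-x\in C\}$, which is directed exactly when $C-C=E$. A set $Q\subseteq C$ is \emph{cofinal} if $C\subseteq Q-C$.

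\begin{theorem}\label{thm:cones}
Let $C$ be a Borel convex cone in a Polish topological vector space $E$. If $C-C=E$, then
\[
R_C\text{ has the Strassen property}\iff C\text{ is closed}.
\]
In general, if $R_C$ has the Strassen property and $C$ is not closed, then $\overline C$ is a linear subspace and $C$ has a countable cofinal subset.

On the other hand, there is a dense Borel convex cone $C\subsetneq\R^\N$ with $C\cap(-C)=\{0\}$ such that $R_C$ has the Strassen property.
\end{theorem}

We call the last assertion the negative part of Theorem~\ref{thm:cones}, and the rest its positive part. The negative part shows that closed cones and linear subspaces are not the only cones with the Strassen property.

The implications from closedness to coupling are routine, and the content of both theorems lies in the converses. Every counterexample that we construct ends as the one in \cite[Example~4.1]{JR} does: a monotone coupling would strictly increase a bounded statistic without changing its expectation. Our task is to produce that statistic from non-closedness alone. For Theorem~\ref{thm:general} we orient a Borel graph by random splittings. For Theorem~\ref{thm:cones} we use random series and the boundedness theorem for well-founded relations.

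The closest earlier work besides \cite{JR} is that of Beiglb\"ock and Pratelli \cite{BP}. For fixed marginals they replace a Borel cost by a rectified cost, which is lower semicontinuous in suitable topologies and admits optimal plans. Our Lemma~\ref{lem:weak}(2) and the construction of the sets $A_n$ in (c) are zero-one versions of their ideas. The exhaustion argument in Subsection~\ref{subsec:exhaust} follows Tsirelson \cite[Proposition~2.6]{Tsirelson}. Yang and Yang \cite{YY} prove a different converse to Strassen's theorem, concerning which cones of \emph{test functions} admit order-preserving couplings.

We do not classify the Strassen property for general preorders without the factor $[0,1]$. Nor do we classify it among the cones that satisfy both necessary conditions of Theorem~\ref{thm:cones}.

\section{Examples}\label{sec:examples}

We use the following fact, proved in Subsection~\ref{subsec:weak}: the pullback under a Borel map of a preorder with the Strassen property has the Strassen property.

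\begin{example}[asymptotic comparisons]
Let $C\subsetneq\R^\N$ be a Borel convex cone containing all eventually non-negative sequences. It is dense, because it contains the finitely supported sequences, and $C-C=\R^\N$. By Theorem~\ref{thm:cones}, $R_C$ fails the Strassen property. So \emph{no non-trivial Borel linear weakening of eventual domination satisfies Strassen's theorem}. This covers the relations
\[
\liminf_{n}(y_n-x_n)\ge0,\qquad \liminf_{N}\frac1N\sum_{n\le N}(y_n-x_n)\ge0,
\]
as well as domination outside a set of density zero.

The theorem also applies to initial domination of continuous paths \cite[Example~2.3]{JR}. Its cone is directed, and it contains $t\mapsto-(t-1/n)^+$ for each $n$ but not $t\mapsto -t$. In finite dimensions, a convex cone whose closure is a subspace equals that subspace, so the Strassen property is equivalent to closedness for all Borel convex cones.
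\end{example}

\begin{example}[discrete alphabets]
Let $E_0$ be eventual equality on $\{0,1\}^\N$. Under fair coin tossing, its invariant Borel sets are trivial and its classes are null, so condition (c) fails. Hence $E_0$ and $[0,1]$ both have the Strassen property, but their product does not.

Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$, and send $(\xi,t)$ to the sequence which interleaves $\xi_n$, $1-\xi_n$ and $\ind\{t>q_n\}$. This map pulls eventual domination back to the product of $E_0$ and $[0,1]$. So eventual domination fails the Strassen property over every alphabet with two strictly comparable letters. This includes the spin configurations and occupation measures of \cite[Section~2]{JR}, although the laws we obtain need not come from the models considered there.

A Borel equivalence relation is either smooth, in which case (c) holds, or has $E_0$ as a Borel pullback \cite{HKL}. It therefore satisfies (a) if and only if it is smooth.
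\end{example}

\begin{example}[exceptional sets are needed]
Condition (b) cannot be replaced by closedness in some finer Polish topology. The graph $G_0$ of \cite{KST} on $\{0,1\}^\N$ is irreflexive, its union with the diagonal is closed, and it has no Borel colouring with countably many colours. Yet it has a $\rho$-measurable $3$-colouring for every Borel probability measure $\rho$ \cite{Miller}.

Order $\{0,1\}^\N\times\{0,1\}$ by declaring $(x,0)<(y,1)$ when $(x,y)\in G_0$. On a compact set where a colouring is continuous, $G_0$ is closed. So this order is Lusin closed. If it were closed in a finer Polish topology, countably many Borel rectangles $A_n\times B_n$ disjoint from $G_0$ would cover the diagonal. The sets $A_n\cap B_n$ would then give a countable Borel colouring, which is impossible.
\end{example}

\begin{example}[the James cone]\label{ex:James}
For $v=(v(j))_{j\in\N}\in\R^\N$, set $v(0)=0$ and
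\[
\|v\|^2:=\sup_{0\le j_0<\dots<j_k}\ \sum_{i=1}^k\big(v(j_i)-v(j_{i-1})\big)^2 .
\]
The set $J=\{v:\|v\|<\infty\}$ is a version of the James space \cite{James}. Each $v\in J$ has a limit $L(v)$, and $|L(v)|\le\|v\|$. Define
\begin{equation}\label{eqn:James}
C:=\{v\in J:\|v\|\le5L(v)\}.
\end{equation}
This is a Borel convex cone. Its non-zero elements have positive limits, so $R_C$ is a partial order which implies eventual domination. It is dense in $\R^\N$, since any finite sequence followed by a large enough constant belongs to $C$.

We prove in Section~\ref{sec:negative} that $R_C$ has the Strassen property. By the positive part of Theorem~\ref{thm:cones}, the cone $C\times[0,\infty)$ does not. As $\R$ embeds in $[0,1]$, the order $R_C$ fails condition (a) and is not Lusin closed.
\end{example}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

We rely on Kellerer's duality \cite[Section~3]{Kellerer}. For probability measures $\mu,\nu$ on a standard Borel space $Z$ and a Borel set $G\subseteq Z\times Z$, it states that
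\begin{equation}\label{eqn:Kellerer}
\sup_{\pi\in\Pi(\mu,\nu)}\pi(G)=\inf\big\{\mu(M)+\nu(N):G\subseteq(M\times Z)\cup(Z\times N)\big\},
\end{equation}
where $M,N$ are Borel. If the value is zero, the Borel--Cantelli lemma shows that $M,N$ can be taken null; see also \cite{HS}.

\subsection{Weakly monotone couplings}\label{subsec:weak}

If $f,g$ are Borel maps, every coupling of $f_\#\mu$ and $g_\#\nu$ is the image under $f\times g$ of a coupling of $\mu$ and $\nu$. Indeed, one samples independently from the conditional laws given $f$ and $g$. We call this \emph{lifting}. It proves the fact used in Section~\ref{sec:examples}: if $R'$ is the pullback of $R$ under $f$, then $\mu\le_{R'}\nu$ implies $f_\#\mu\le_Rf_\#\nu$, and monotone couplings lift to monotone couplings.

\begin{lemma}\label{lem:sep}
If $A,B\subseteq S$ are analytic and $A\times B$ is disjoint from $R$, then some $H\in R^*$ contains $A$ and is disjoint from $B$.
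\end{lemma}

\begin{proof}
Upward and downward closures of analytic sets are analytic. The downward closure $B'$ of $B$ misses $A$, and any set missing $B'$ has an upward closure missing $B'$. Lusin's separation theorem thus gives Borel sets $H_n$ missing $B'$ such that $H_1\supseteq A$ and $H_{n+1}$ contains the upward closure of $H_n$. Take $H=\bigcup_nH_n$.
\end{proof}

Call a finite Borel measure $m$ on $S\times S$ \emph{weakly monotone} if $m(A\times A^c)=0$ for every $A\in R^*$. Write points of $S\times S$ as $z=(x_z,y_z)$, and draw an \emph{arc} $z\arc z'$ when $(x_z,y_{z'})\in R$. A set \emph{spans} an arc if it contains both endpoints. Note that $z\arc z$ if and only if $z\in R$.

\begin{lemma}\label{lem:weak}
\textnormal{(1)} A measure $m$ is weakly monotone if and only if every Borel set of positive $m$-measure spans an arc.

\textnormal{(2)} We have $\mu\le_R\nu$ if and only if $\mu,\nu$ have a weakly monotone coupling.
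\end{lemma}

\begin{proof}
(1) For $A\in R^*$, the set $A\times A^c$ spans no arc. Conversely, if a Borel set spans no arc, then Lemma~\ref{lem:sep}, applied to its two projections, places it inside some such $A\times A^c$.

(2) A weakly monotone coupling $m$ gives $\nu(A)-\mu(A)=m(A^c\times A)\ge0$ for $A\in R^*$. Conversely, let $\mu\le_R\nu$ and $A_1,\dots,A_k\in R^*$. The images of $\mu,\nu$ under $(\ind_{A_1},\dots,\ind_{A_k})$ are stochastically ordered on $\{0,1\}^k$. Strassen's theorem for this finite order, followed by lifting, gives $\pi\in\Pi(\mu,\nu)$ vanishing on each $A_i\times A_i^c$.

The measures with marginals at most $\mu,\nu$ form a weakly compact set, in which $\Pi(\mu,\nu)$ is closed. On this set, $\pi\mapsto\pi(A\times B)$ is continuous for all Borel $A,B$, because indicators can be approximated in $L^1(\mu+\nu)$ by continuous $[0,1]$-valued functions. The finite intersection property completes the proof.
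\end{proof}

\begin{remark}\label{rem:attain}
If $\mu\le_R\nu$, then $\sup_\pi\pi(R)=1$. Indeed, for a cover of $R$ as in \eqref{eqn:Kellerer}, Lemma~\ref{lem:sep} gives $H\in R^*$ with $M^c\subseteq H\subseteq N$, whence $1-\mu(M)\le\nu(N)$. So attainment of the supremum for all marginals implies the Strassen property.

Conversely, let $\mu,\nu$ be arbitrary, and restrict a maximizing sequence to $R$. By the preceding proof, a subsequence converges to a weakly monotone measure of mass $\sup_\pi\pi(R)$ with marginals at most $\mu,\nu$. The Strassen property replaces it by a monotone measure with the same marginals. Coupling the remaining mass arbitrarily gives a maximizer.
\end{remark}

\subsection{Orienting the arcs}

The main step is to build a real statistic that increases along sufficiently many arcs.

\begin{lemma}\label{lem:orient}
Let $m$ be a probability measure on a standard Borel space $Z$, and let $G\subseteq Z\times Z$ be Borel and disjoint from the diagonal. Suppose that $G$ meets $D\times D$ for every Borel set $D$ with $m(D)>0$. Then there is a Borel injection $\tau:Z\to[0,1]$ such that every such $D$ contains points $z,z'$ with $(z,z')\in G$ and $\tau(z)<\tau(z')$.
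\end{lemma}

\begin{proof}
Fix Borel sets $B_1,B_2,\dots$ which separate points and generate the Borel $\sigma$-algebra. For a Borel set $A$ with $m(A)>0$, write $m_A=m(\,\cdot\mid A)$. We claim that there is a Borel partition $A=A_0\cup A_1$ such that
\begin{equation}\label{eqn:split}
m_A(D)\ge\tfrac{15}{16}\quad\Longrightarrow\quad G\cap\big((D\cap A_0)\times(D\cap A_1)\big)\ne\emptyset
\end{equation}
for all Borel $D$.

If $G\subseteq(M\times Z)\cup(Z\times N)$, then $Z\setminus(M\cup N)$ is null by hypothesis, so $m_A(M)+m_A(N)\ge1$. By \eqref{eqn:Kellerer}, some $\sigma\in\Pi(m_A,m_A)$ has $\sigma(G)>1/2$. Since $G$ misses the diagonal, for large $n$ the pairs in $G$ separated by one of $B_1,\dots,B_n$ have $\sigma$-measure greater than $1/2$. Assign each cell of the partition of $A$ generated by $B_1,\dots,B_n$ to $A_0$ or $A_1$ by an independent fair coin. The expectation of $\sigma(G\cap(A_0\times A_1))$ exceeds $1/8$, so some assignment achieves more than $1/8$. As $m_A(D)\ge15/16$ implies $\sigma(D\times D)\ge7/8$, the claim follows.

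Now define Borel maps $b_n:Z\to\{0,1\}$ recursively. Set $b_{2n-1}=\ind_{B_n}$. On each cell $A$ of the partition generated by $b_1,\dots,b_{2n-1}$, set $b_{2n}=\ind_{A_1}$ if $m(A)>0$, and $b_{2n}=0$ otherwise. The map $\tau=\sum_n3^{-n}b_n$ is injective, and for each cell $A$ of positive measure it is smaller on $A_0$ than on $A_1$. If $m(D)>0$, martingale convergence gives such a cell with $m_A(D)\ge15/16$, and \eqref{eqn:split} finishes the proof.
\end{proof}

\subsection{The equivalences}

We compare each condition with the following one:
\begin{itemize}
\item[(w)] Every weakly monotone measure is carried by $R$.
\end{itemize}

\emph{(a) implies (w).} Suppose (w) fails. Restricting and normalizing, we get a weakly monotone probability measure $m$ on $Z=(S\times S)\setminus R$. No point of $Z$ has an arc to itself, so Lemma~\ref{lem:orient} applies to the set of arcs and yields $\tau$. By Lemma~\ref{lem:weak}(1), the law under $m$ of
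\[
\big((x_z,\tau(z)),\,(y_z,\tau(z))\big)
\]
is weakly monotone for the product preorder. Its marginals are therefore stochastically ordered, and (a) gives a monotone coupling of them. Lifting it, we obtain random points $\zeta,\zeta'$, each of law $m$, with $\zeta\arc\zeta'$ and $\tau(\zeta)\le\tau(\zeta')$ almost surely. The two sides of this inequality have the same expectation, so they are almost surely equal. Then $\zeta=\zeta'$ and $\zeta\arc\zeta$, a contradiction.

\emph{(w) implies (c).} Choose $A_1,A_2,\dots$ dense in $R^*$ for the separable pseudometric $\rho(A\triangle B)$. Let $\widetilde R\supseteq R$ be the set of $(x,y)$ with $\ind_{A_n}(x)\le\ind_{A_n}(y)$ for all $n$. For $\pi\in\Pi(\rho,\rho)$ and $A\in R^*$, we have
\[
\pi\big(\widetilde R\cap(A\times A^c)\big)\le2\inf_n\rho(A\triangle A_n)=0 .
\]
So the restriction of $\pi$ to $\widetilde R$ is weakly monotone, and (w) gives $\pi(\widetilde R\setminus R)=0$. By \eqref{eqn:Kellerer}, there are $\rho$-null Borel sets $M,N$ with $\widetilde R\setminus R\subseteq(M\times S)\cup(S\times N)$. Take $S_0=S\setminus(M\cup N)$.

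\emph{(c) implies (b).} By Lusin's theorem, there are compact subsets of $S_0$, of measure arbitrarily close to $1$, on which all the $\ind_{A_n}$ are continuous.

\emph{(b) implies (w).} Let $m$ be weakly monotone. If $K$ is compact and $R\cap(K\times K)$ is closed, then $(K\times K)\setminus R$ is a countable union of Borel rectangles disjoint from $R$. These span no arcs, so they are $m$-null. By (b), such sets $K$ carry nearly all the mass of both marginals of $m$.

\emph{(w) implies (a) and (d).} A measure that is weakly monotone for a countable product of preorders projects to a weakly monotone measure on each factor. Hence (w) is preserved by countable products. The order on $[0,1]$ is closed, so it satisfies (w). Finally, (w) implies the Strassen property by Lemma~\ref{lem:weak}(2).

\emph{(d) implies (a) for non-symmetric $R$.} Choose $(s,s')\in R$ with $(s',s)\notin R$, and enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$. Let $f_n(t)=s'$ if $t>q_n$, and $f_n(t)=s$ otherwise. The map $(x,t)\mapsto(x,f_1(t),f_2(t),\dots)$ pulls pointwise domination back to the product preorder on $S\times[0,1]$. \qed

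\section{Proof of Positive Part of Theorem~\ref{thm:cones}}\label{sec:positive}

Write $x\preceq y$ for $y-x\in C$, and let $|v|$ be the distance from $v$ to $0$ in a complete translation-invariant metric on $E$. Closed cones have the Strassen property by Strassen's theorem, so only necessity is at issue.

\subsection{Random series}

Both necessary conditions come from a single construction.

\begin{lemma}\label{lem:series}
Let $p\in E\setminus C$, and let $g_1,g_2,\ldots\in E$ satisfy $\sum_n|g_n|<\infty$. Suppose that
\begin{itemize}
\item[(1)] $p+g_n\in C$ for every $n$, and
\item[(2)] $p+\sum_nk_ng_n\notin C$ for every $k\in\{-1,0,1\}^\N$ whose first non-zero entry is $-1$.
\end{itemize}
Then $R_C$ fails the Strassen property.
\end{lemma}

\begin{proof}
Give $\{0,1\}^\N$ the fair coin measure, and set $X(\xi)=\sum_n\xi_ng_n$. A Borel set $D$ of positive measure meets its image under the flip of the $n$th bit for all large $n$, as one sees by approximating $D$ with a set that depends on finitely many bits. So $D$ contains points $\xi,\xi'$ which differ only in that $\xi_n=0$ and $\xi'_n=1$. By (1), these satisfy $X(\xi)\preceq X(\xi')+p$. By Lemma~\ref{lem:weak}, the law of $(X,X+p)$ is weakly monotone, and its marginals are stochastically ordered.

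A monotone coupling of these marginals would lift to fair coin sequences $\xi,\xi'$ with $p+\sum_n(\xi_n'-\xi_n)g_n\in C$ almost surely. By (2) and $p\notin C$, this forces $\sum_n3^{-n}\xi_n<\sum_n3^{-n}\xi'_n$ almost surely. That is impossible, as the two sums have the same expectation.
\end{proof}

\subsection{The closure is a subspace}

Suppose that $R_C$ has the Strassen property and that $\overline C$ is not a subspace. We show that $C$ is closed. There is some $e\in C$ with $-e\notin\overline C$, for otherwise $-\overline C\subseteq\overline C$.

We first claim that
\begin{equation}\label{eqn:boundary}
p\in\overline C\quad\text{and}\quad p-te\notin\overline C\text{ for all }t>0\qquad\Longrightarrow\qquad p\in C.
\end{equation}
Suppose that $p$ is a counterexample. For $c\in C$ and $t>0$, the vector $g=c+te-p$ satisfies $p+g\in C$. It also satisfies $p-g\notin\overline C$, since otherwise
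\[
p-\tfrac t2e=\tfrac12\big((p-g)+c\big)\in\overline C .
\]
There are such vectors $g$ arbitrarily close to $0$. We can thus choose $g_1,g_2,\dots$ of this form recursively, so that for every $n$ the sum $\sum_{j>n}|g_j|$ is less than the distance from $p-g_n$ to $\overline C$. Then Lemma~\ref{lem:series} applies and contradicts the Strassen property. This proves \eqref{eqn:boundary}.

Now take any $p\in\overline C$. The set $\{t\ge0:p-te\in\overline C\}$ is closed and non-empty. It is bounded, since $t^{-1}(p-te)\to-e$ as $t\to\infty$. If $t^*$ is its maximum, then $p-t^*e\in C$ by \eqref{eqn:boundary}. Hence $p\in C$, as required.

\subsection{Countable cofinality}

Suppose now that $R_C$ has the Strassen property and that $C$ is not closed. We have just seen that $F=\overline C$ is a subspace.

The cone $C$ is meagre in $F$. Otherwise it is comeagre in some non-empty open $O\subseteq F$. For $v\in O+O$, both $C$ and $v-C$ are then comeagre in the non-empty open set $O\cap(v-O)$, so $v\in C+C=C$. Density of $C$ would give $F=C+O+O\subseteq C$, which is false.

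Assume that $C$ has no countable cofinal subset. Fix $p\in F\setminus C$ and a countable dense set $C_0\subseteq C$. Let $W$ be the additive group generated by $C_0\cup\{p\}$.

\begin{lemma}\label{lem:KM}
There are $a_1,a_2,\ldots\in C$ such that
\begin{equation}\label{eqn:indep}
a_n\not\preceq w+a_{n+1}+\dots+a_N\qquad\text{for all }w\in W\text{ and }N\ge n.
\end{equation}
\end{lemma}

\begin{proof}
Any upper bound of an element of $C$ lies in $C$. So, by our assumption, for every countable subset of $E$ there is an element of $C$ lying below none of its members. Choose recursively $b_\alpha\in C$, for $\alpha<\omega_1$, lying below no member of the group generated by $W$ and $\{b_\beta:\beta<\alpha\}$.

Let $T$ be the tree of finite sequences in $C$ which satisfy \eqref{eqn:indep} as far as they are defined. It is a Borel subset of $\bigsqcup_NE^N$, and it contains $(b_{\alpha_1},\dots,b_{\alpha_N})$ whenever $\alpha_1>\dots>\alpha_N$. If $T$ had no infinite branch, proper extension would be a well-founded Borel relation on $T$. By induction on $\alpha_N$, the node above would have rank at least $\alpha_N$, so the relation would have uncountable rank. But well-founded analytic relations on Polish spaces have countable rank \cite[Theorem~31.1]{Kechris}.
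\end{proof}

Choose dense open subsets $O_1\supseteq O_2\supseteq\cdots$ of $F$ whose intersection misses $C$, and set $r_0=1$. As in the usual Glimm--Effros constructions, we recursively choose
\[
g_n\in C_0+a_n-p\qquad\text{and}\qquad r_n>0,\qquad\text{with } |g_n|,\,r_n\le r_{n-1}/2,
\]
such that the following holds: for each $k\in\{-1,0,1\}^n$ with $k_n\ne0$, the closed ball in $F$ of radius $r_n$ around $p+\sum_{j\le n}k_jg_j$ lies in $O_n$. This is possible because $C_0+a_n-p$ is dense in $F$, and because requiring these finitely many centres to lie in $O_n$ restricts $g_n$ to a dense open set. Note that $\sum_{j>n}|g_j|\le r_n$ and $p+g_n\in C$.

We check condition (2) of Lemma~\ref{lem:series}. If $k$ has infinitely many non-zero entries, then $p+\sum_jk_jg_j$ lies in infinitely many $O_n$, hence in all of them, and so not in $C$. Otherwise, let $k_n=-1$ be the first non-zero entry and $k_N$ the last. For some $w\in W$,
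\[
p+\sum_jk_jg_j=w-a_n+\sum_{j=n+1}^Nk_ja_j\ \preceq\ w-a_n+\sum_{j=n+1}^Na_j .
\]
The right side is not in $C$ by \eqref{eqn:indep}, so neither is the left. Lemma~\ref{lem:series} now contradicts the Strassen property. Therefore $C$ has a countable cofinal subset $Q$.

Finally, suppose in addition that $C-C=E$. Then $F=E$, and $E=\bigcup_{q\in Q}(q-C)$ is meagre in itself, contrary to Baire's theorem. So a directed cone with the Strassen property is closed. \qed

\section{Proof of Negative Part of Theorem~\ref{thm:cones}}\label{sec:negative}

Let $S=\R^\N$, let $C$ be the cone \eqref{eqn:James}, and let $R=R_C$. The idea is that a sequence in $C$ can converge to a point outside $C$ only if some of its limit value $L$ escapes to infinite time. Repeating this gains enough room to absorb any given element of $J$. Where $R$ is not closed, it therefore behaves like equivalence modulo $J$.

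\subsection{Two estimates}

Put $q(v)=\|v\|-5L(v)$ for $v\in J$, and $q(v)=\infty$ otherwise. Then $q$ is subadditive, $C=\{q\le0\}$, and $q(v)\le6\|v\|$. Let $(P_Kv)(j)=v(\min(j,K))$. We use the following properties of the norm:
\begin{itemize}
\item it is lower semicontinuous on $S$, and $v\mapsto\|P_Kv\|$ is continuous on $S$;
\item $\|P_{K'}v-P_Kv\|\le\|v\|$ for $0\le K\le K'$;
\item $\|v-P_Kv\|\to0$ as $K\to\infty$, for each $v\in J$.
\end{itemize}
The first two are immediate. If the third failed, concatenating partitions would give $\|v\|=\infty$.

\begin{lemma}\label{lem:long}
Suppose that $v_n\in C$ converge in $S$ and that $L(v_n)\to\infty$. If $u\in J$ and $\|u\|<6L(u)$, then $u+v_n\in C$ for all large $n$.
\end{lemma}

\begin{proof}
For $v\in C$ we have $v(j)^2+(L(v)-v(j))^2\le25L(v)^2$, so $|v(j)|\le4L(v)$ for all $j$.

Consider first any $u$ with $u=P_Ku$. Given $j_0<\dots<j_k$, write $\Delta_i$ for the increment from $j_{i-1}$ to $j_i$. In the sum $\sum_i\Delta_iu\,\Delta_iv$, the terms with $j_{i-1}\ge K$ vanish. Those with $j_i\le K$ contribute at most $\|u\|\|P_Kv\|$ in total, by Cauchy--Schwarz. At most one term remains, and it is at most $\|u\|(4L(v)+\|P_Kv\|)$. Therefore
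\[
\|u+v\|^2\le25L(v)^2+8\|u\|L(v)+4\|u\|\|P_Kv\|+\|u\|^2 .
\]
Since $\|P_Kv_n\|$ is bounded in $n$, we get
\[
\limsup_n\big(\|u+v_n\|-5L(v_n)\big)\le\tfrac45\|u\|.
\]
This extends to all $u\in J$, by approximating $u$ with $P_Ku$. For $u$ as in the statement, it gives $\limsup_nq(u+v_n)\le\frac45\|u\|-5L(u)<0$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $0=K_0<\dots<K_k$. Suppose that $w_1,\dots,w_k$ satisfy $w_i=P_{K_i}w_i-P_{K_{i-1}}w_i$, $\|w_i\|\le M$ and $L(w_i)\ge\delta>0$. Then
\[
q(w_1+\dots+w_k)\le3M\sqrt k-4k\delta .
\]
\end{lemma}

\begin{proof}
Write $w_i=L(w_i)\ind_{[K_i,\infty)}+w_i'$. The sum of the first parts is non-decreasing, so its norm is $\sum_iL(w_i)$. Each $w_i'$ has norm at most $2M$ and vanishes outside $(K_{i-1},K_i)$. Thus any increment of $\sum_iw_i'$ involves at most two summands, and
\[
\Big\|\sum_iw_i'\Big\|^2\le2\sum_i\|w_i'\|^2\le8M^2k.
\]
Hence $\|\sum_iw_i\|\le\sum_iL(w_i)+3M\sqrt k$, which gives the bound.
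\end{proof}

\subsection{Finding arcs}

Let $\mu\le_R\nu$. By Lemma~\ref{lem:weak} there is a weakly monotone coupling $m$. We split $Z=(S\times S)\setminus R$ into countably many pieces, and we will replace the restriction of $m$ to each piece by a monotone measure with the same marginals.

For $r\in\N$, call $z\arc z'$ an \emph{$r$-arc} if $L(y_{z'}-x_z)\le r$. Among countable families of Borel subsets of $Z$, each of which spans no $r$-arc, choose a family $\mathcal I_r$ whose union $I_r$ has the largest $m$-measure. Then every Borel subset of $Z\setminus I_r$ of positive measure spans an $r$-arc. Since $q(y_z-x_z)>0$ on $Z$, we can partition $Z$ into countably many Borel pieces $Z'$, each of one of two types:
\begin{itemize}
\item[(I)] $Z'\subseteq\bigcap_rI_r$.
\item[(II)] For some $r\in\N$ and $\eps>0$, we have $Z'\cap I_r=\emptyset$ and $q(y_z-x_z)\ge\eps$ for all $z\in Z'$.
\end{itemize}
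Fix a piece $Z'$. In type (I) call every arc \emph{admissible}, and in type (II) call the $r$-arcs admissible. In both cases, each Borel subset of $Z'$ of positive measure spans an admissible arc.

Refine the topology of $Z$ by declaring all members of all the $\mathcal I_r$ open. The new topology has a countable base of Borel sets. Let $A\subseteq Z'$ be Borel and let $U$ be a basic set. The points of $A\cap U$ with no admissible arc to a point of $A\cap U$ form a coanalytic, hence measurable, set. It spans no admissible arc, so it is null. The same holds for incoming arcs.

Removing Borel null sets and iterating, we obtain Borel sets $A=A_0\supseteq A_1\supseteq\cdots$, all of the same measure, with the following property. \emph{In the new topology, each $z\in A_{i+1}$ is the limit of a sequence $z_n\in A_i$ with $z\arc z_n$ admissible, and also of a sequence $z_n\in A_i$ with $z_n\arc z$ admissible.} Put $A_\infty=\bigcap_iA_i$, and use the same notation for other Borel subsets of $Z'$.

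\begin{lemma}\label{lem:absorb}
Let $A,B\subseteq Z'$ be Borel. If $y_b-x_a\in J$ for some $a\in A_\infty$ and $b\in B_\infty$, then there is an arc from a point of $A$ to a point of $B$.
\end{lemma}

\begin{proof}
\emph{Type (I).} Choose $a'\in A_1$ with $a\arc a'$, and $b'\in B_1$ with $b'\arc b$. Then
\[
h:=x_{b'}-y_{a'}=(x_{b'}-y_b)+(y_b-x_a)+(x_a-y_{a'})\in J.
\]
Choose $a_n\in A$ converging to $a'$ with $a_n\arc a'$, and $b_n\in B$ converging to $b'$ with $b'\arc b_n$. The vectors $u_n=y_{a'}-x_{a_n}$ and $v_n=y_{b_n}-x_{b'}$ lie in $C$ and converge in $S$.

For every $r$, the point $a'$ has a neighbourhood in $\mathcal I_r$, and this neighbourhood spans no $r$-arc. Hence $L(u_n)\to\infty$, and likewise $L(v_n)\to\infty$. Fix $j$ so large that
\[
\|h+u_j\|\le\|h\|+5L(u_j)<6L(h+u_j).
\]
By Lemma~\ref{lem:long}, $y_{b_n}-x_{a_j}=h+u_j+v_n\in C$ for large $n$. So $a_j\arc b_n$.

\emph{Type (II).} Let $z\in B_{i+1}$, and choose $z_n\in B_i$ converging to $z$ such that each $z\arc z_n$ is an $r$-arc. The vectors $v_n=y_{z_n}-x_z\in C$ converge in $S$ to $p=y_z-x_z$. By lower semicontinuity,
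\[
\|p\|\le5\liminf_nL(v_n)\le5r.
\]
Thus $g_n:=y_{z_n}-y_z=v_n-p$ tends to $0$ in $S$ and satisfies
\[
\|g_n\|\le10r,\qquad\liminf_nL(g_n)\ge q(p)/5\ge\eps/5 .
\]
Given $K\ge0$ and $\eta>0$, we can therefore take first $n$ and then $K'>K$ so large that $w=P_{K'}g_n-P_Kg_n$ satisfies
\[
\|w\|\le10r,\qquad L(w)\ge\eps/6,\qquad\|g_n-w\|\le\eta .
\]

Perform this step $k$ times with $\eta=1/k$, starting from $b\in B_k$ and $K=0$. After each step, replace $z$ by $z_n$ and $K$ by $K'$. We arrive at some $b^*\in B$ with
\[
y_{b^*}-x_a=h+w_1+\dots+w_k,\qquad\|h\|\le\|y_b-x_a\|+1,
\]
where the $w_i$ satisfy the hypotheses of Lemma~\ref{lem:short} with $M=10r$ and $\delta=\eps/6$. Hence
\[
q(y_{b^*}-x_a)\le6\big(\|y_b-x_a\|+1\big)+30r\sqrt k-\tfrac23k\eps .
\]
For large $k$ this is negative, and then $a\arc b^*$.
\end{proof}

\subsection{Exhaustion}\label{subsec:exhaust}

Let $m'$ be the restriction of $m$ to $Z'$. Consider the measures on $Z'\times Z'$ which are carried by arcs and whose marginals are both at most $m'$. There is a maximal such measure $\sigma$: start from zero, repeatedly add at least half of the supremum of the masses that can be added, and pass to the limit. Let $\sigma_1,\sigma_2$ be its marginals. The measures $\alpha=m'-\sigma_1$ and $\beta=m'-\sigma_2$ have equal mass, and we claim that this mass is zero.

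Suppose not. By maximality, every coupling of the normalizations of $\alpha,\beta$ gives measure zero to the set of arcs. By \eqref{eqn:Kellerer}, there are Borel sets $A,B\subseteq Z'$, carrying $\alpha,\beta$ respectively, with no arc from $A$ to $B$. Since $\alpha,\beta\le m'$, they are also carried by $A_\infty,B_\infty$.

By Lemma~\ref{lem:absorb}, no point of $\{x_a:a\in A_\infty\}$ is congruent modulo $J$ to a point of $\{y_b:b\in B_\infty\}$. Apply Lemma~\ref{lem:sep} to congruence modulo $J$. It gives a Borel set $H=H+J$ which contains the first of these analytic sets and misses the second.

As $C\subseteq J$, both $H$ and $H^c$ belong to $R^*$. Thus $\ind_H(x_z)=\ind_H(y_z)$ for $m'$-almost every $z$, and $\ind_H(x_z)=\ind_H(y_{z'})$ for every arc $z\arc z'$. Integrating these identities against $m'$ and $\sigma$ respectively, and subtracting, we obtain
\[
\alpha(Z')=\alpha\{z:x_z\in H\}=\beta\{z:y_z\in H\}=0 .
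\]
This contradiction proves the claim.

So both marginals of $\sigma$ equal $m'$. The image of $\sigma$ under $(z,z')\mapsto(x_z,y_{z'})$ is carried by $R$ and has the same marginals as $m'$. Summing these images over all pieces, and adding the restriction of $m$ to $R$, gives a monotone coupling of $\mu$ and $\nu$. Together with Example~\ref{ex:James}, this completes the proof. \qed

\end{document}
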